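# Non-Elementary Winning Regions in Single-Sided Constraint LTL Games over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint LTL (CLTL) describes sequences of valuations by comparing values at nearby positions. In a single-sided CLTL game, only the system's variables may be compared across positions. Bhaskar and Praveen showed that over $(\mathbb Z,<,=)$ the existence of a winning strategy in such a game is 2EXPTIME-complete. We show that elementary bounds do not extend to the set of all winning strategies, even if only their first moves are of interest.

Let the system open by fixing integers $p_0<\dots<p_d$. Call the set of vectors $(p_1-p_0,\dots,p_d-p_{d-1})$ with which she can win her winning region. We construct safety formulas of size polynomial in $d$ whose region contains $(6,\dots,6)$, while its lexicographically least element is $(2,4,16,65536,\dots)$, ending in a tower of height $d$. We also determine the exact number of exponentials. For each fixed $d\ge1$, minimal elements of regions are $(d+2)$-fold exponential in the worst case, and inclusion and equality of regions are $(d+2)$-EXPTIME-complete. When $d$ is part of the input, both problems are TOWER-complete, already for formulas made of an initial condition and an invariant.

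## 1 Introduction

Constraint LTL [4] replaces the propositions of linear temporal logic by comparisons between variables over an infinite domain. Its realizability problem, like that of LTL [12], asks whether a system can satisfy a formula against every behaviour of an environment. Bhaskar and Praveen [2] proved that this problem is undecidable over $(\mathbb Z,<,=)$. They also proved that it is 2EXPTIME-complete for single-sided games, in which only variables of the system are compared across positions. So in these games, integers cost no more than Boolean propositions.

Their procedure builds a tree automaton that approximates the set of winning strategies. They leave open how to represent winning strategies, and whether fragments in the style of GR(1) [11] are cheaper. This paper studies the price of replacing the approximation by an exact description. The price is non-elementary, already for the first move of a strategy and for a very small fragment.

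For instance, suppose that a system allocates identifiers from $d$ consecutive pools, whose boundaries $p_0<\dots<p_d$ are fixed at the start. The procedure of [2] tells us whether some pool sizes are sufficient. A designer will also want to know which sizes are sufficient. We call this set the *winning region*, and we call the sizes *gaps*. The designer may shrink the most expensive pool as far as possible, then the next one, and so on. She may also ask whether a change in the specification alters the region.

**Contributions** For single-sided games over $(\mathbb Z,<,=)$ with $d\ge1$ gaps, we prove the following.

1. Minimal elements of winning regions are at most $(d+2)$-fold exponential in the size of the formula, and this many exponentials are needed (Theorems 5 and 12). The size of a Presburger definition of the region has no elementary bound in the size of the formula (Corollary 6).
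2. Inclusion and equality of winning regions are $(d+2)$-EXPTIME-complete for fixed $d$, and TOWER-complete in general. It is also TOWER-complete to decide whether the last gap matters at all (Theorem 13).
3. For fixed $d$, restricting formulas to an initial condition and an invariant removes exactly one exponential from these bounds. The TOWER bounds remain.
4. Realizability itself is TOWER-hard if the environment fixes $p_0,\dots,p_d$ and the system then chooses which of the two players will compare values across positions (Corollary 14).

The lower bounds rest on one observation. Larger gaps always help the system, so a single-sided formula cannot force two freely chosen integers to be consecutive. It can, however, require that a pool would still be large enough if the integers strictly between those two were deleted. When the pool has no spare element, this does force them to be consecutive. A tight pool therefore works as an exact clock, and we use that clock to measure the next pool, which has to be exponentially larger.

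**Related works** The closest results concern the existence of one strategy or one model. Besides [2], Exibard, Filiot and Khalimov [6] solve one-sided games on deterministic register automata over $(\mathbb N,\le)$ in EXPTIME. Demri and Quaas [5] show that nonemptiness of tree constraint automata over $\mathbb Z$ with constants is EXPTIME-complete, and that satisfiability of CTL\*$(\mathbb Z)$ is 2EXPTIME-complete. We know of no earlier non-elementary lower bound for these models. In the undecidability proofs of [2, 6, 8], an opponent refutes a false increment by naming an integer in between. Our environment cannot do this, since it only chooses bits.

Minimal winning vectors have been studied for single-sided games on vector addition systems [1]. Lazić and Schmitz [7] prove that lossy reachability in alternating branching vector addition systems is TOWER-complete. Our halving step is their split rule, read on intervals. Their model has exact increments and decrements, and already determining the winner is non-elementary. Here the winner is determined in 2EXPTIME, and the large numbers appear only on the boundary of the region.

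We also use several classical devices: yardsticks built level by level [15], long counters checked by the opponent [16], and the game on a computation table [3]. Our upper bound combines Rackoff's induction on small coordinates [13] with an adaptation of the midpoint strategy of [6].

## 2 Preliminaries

We write $\mathbb N_+$ for the positive integers and order $\mathbb N_+^d$ componentwise. Intervals such as $[a,b]$ and $(a,b]$ are sets of integers. Let $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\mathrm{tower}(j)=\exp_j(1)$. The class $j$-EXPTIME is deterministic time $\exp_j(\mathrm{poly}(n))$. The class TOWER is deterministic time $\mathrm{tower}(f(n))$ for elementary $f$, and its completeness notion uses elementary reductions [14].

We follow the definitions of [2] over $(\mathbb Z,<,=)$, and add *parameters* $p_0,\dots,p_d$, which denote fixed integers. Each variable is either *look-ahead* or *future-blind*. A constraint has the form $t<t'$ or $t=t'$. Either both sides are future-blind variables, or each side is a parameter or a term $X^iy$ with $y$ a look-ahead variable. The term $X^iy$ denotes the value of $y$ at $i$ positions later, and the largest such $i$ in a formula is its *$X$-length*. Formulas are built from constraints with Boolean connectives, $X$ and $U$, and $F$ and $G$ are the usual abbreviations. The size $|\phi|$ counts the symbols of $\phi$, with $X^i$ written in unary, as well as all variables and parameters.

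The variables are divided between two players, System and Environment. In each round Environment assigns integers to his variables, and then System assigns integers to hers. System wins if the resulting infinite sequence satisfies the formula. The game and the formula are *single-sided* if System owns all look-ahead variables. A *Boolean variable* abbreviates the equality of two future-blind variables that have the same owner and no other use. An *invariant formula* has the form $\theta\wedge G\theta'$, where $\theta$ and $\theta'$ do not contain $U$.

**Definition 1 (Winning region).** A *gap vector* $g\in\mathbb N_+^d$ gives the parameters the values $p_0=0$ and $p_i=p_{i-1}+g_i$. The *winning region* $W(\phi)$ of a single-sided formula $\phi$ is the set of gap vectors for which System has a winning strategy.

Parameters do not take us outside the setting of [2]. Make them look-ahead variables of System and put
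$$\phi^\circ\;=\;p_0<\dots<p_d\;\wedge\;G\bigwedge_i(p_i=Xp_i)\;\wedge\;X\phi .$$
This is an ordinary single-sided formula. By translation invariance, $W(\phi)$ is exactly the set of gap vectors that occur in first moves of winning strategies for $\phi^\circ$. In particular, nonemptiness of $W(\phi)$ is in 2EXPTIME by [2].

**Proposition 2 (Monotonicity).** *If $g\in W(\phi)$ and $g\le g'$, then $g'\in W(\phi)$.*

*Proof.* Some strictly increasing map $\mathbb Z\to\mathbb Z$ sends the parameter values for $g$ to those for $g'$. System simulates her strategy for $g$ and applies this map to the values of the look-ahead variables, all of which are hers. Every constraint keeps its truth value. ∎

A region is therefore determined by its minimal elements. We use the following standard facts, all of which are effective.

- **(F1)** An LTL formula of size $n$ has an equivalent nondeterministic Büchi automaton with $2^{O(n)}$ states [17].
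- **(F2)** A nondeterministic Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities [10].
- **(F3)** Parity games on finite or countable graphs are positionally determined. A game with $v$ vertices and $c$ priorities can be solved in time $v^{O(c)}$ [18].

To treat two classes of formulas together, we use an index $\kappa$. The value $\kappa=1$ refers to invariant formulas and $\kappa=2$ to arbitrary formulas.

## 3 Non-Elementary Gaps over Integers with Order and Equality

Fix $d\ge1$, $n\ge0$ and $\kappa\in\{1,2\}$. Put
$$t_0=\exp_\kappa(n),\qquad t_i=2^{t_{i-1}},\qquad t=(t_1,\dots,t_d).$$
We construct a formula whose region has $t$ as its lexicographically least element.

It is convenient to describe games by *programs*. A program has finitely many locations, integer registers and Boolean registers. In each step Environment announces a bit $e$. System then takes a transition $(\ell,\gamma,\ell')$ from the current location $\ell$ and chooses new register values satisfying the guard $\gamma$. A guard is a Boolean combination of $e$, of old and new Boolean registers, and of comparisons among parameters and old and new integer registers. System loses if she cannot move. A *sink* is a location that loops forever and preserves all registers.

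Give System one variable for each register and a Boolean variable $\mathit{at}_\ell$ for each location. The infinite runs of a program with initial location $\ell_0$ are then described by the invariant formula
$$\mathit{at}_{\ell_0}\wedge G\Big(\text{exactly one }\mathit{at}_\ell\text{ holds}\;\wedge\bigvee_{(\ell,\gamma,\ell')}(\mathit{at}_\ell\wedge\gamma\wedge X\mathit{at}_{\ell'})\Big).\tag{1}$$
Here $\gamma$ reads $e$ and the new register values at the next position. The formula has polynomial size and $X$-length one, and its game is the game of the program.

We write programs in pseudocode. Choices of Environment are made through $e$, and registers that are not mentioned keep their values. There are six integer registers $a,b,l,h,m,z$ and a sink `win`.

For each $i\in[1,d]$ we define a routine $\mathrm{Test}_i$. It is entered with $p_{i-1}\le a\le b\le p_i$, and it measures the set
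$$S=\{x\in(p_{i-1},p_i]\;:\;\text{not }a<x<b\}.$$
Thus the integers strictly between $a$ and $b$ are deleted from the $i$th pool. The routines use two macros.

```
Halve:   System picks m with l < m < h
         Environment chooses between h := m and l := m

Finish:  System picks m with l < m ≤ h and not (a < m < b)
         goto win
```

**Proposition 3 (Halving).** *Suppose $(l,h]\subseteq(p_{i-1},p_i]$, and let $\mu=|S\cap(l,h]|$.*

1. *If $\mu\ge2^j$ with $j\ge1$, System can play `Halve` so that $\mu\ge2^{j-1}$ afterwards.*
2. *Environment can play `Halve` so that $\mu$ drops to at most half its value.*
3. *System can complete `Finish` iff $\mu\ge1$.*

*Proof.* For (1), System takes the $2^{j-1}$th smallest element of $S\cap(l,h]$. For (2), Environment keeps the part with fewer elements of $S$. Item (3) is immediate. ∎

The routine $\mathrm{Test}_1$ performs exactly $t_0$ halvings. For $\kappa=1$, it sets $(l,h):=(p_0,p_1)$, executes `Halve` $2^n$ times using a counter of $n$ Boolean registers, and executes `Finish`.

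For $\kappa=2$, System writes the numbers $0,\dots,t_0-1$ as blocks of $2^n$ bits, least significant bit first. The address $\alpha$ of a bit is held in Boolean registers $\alpha_1,\dots,\alpha_n$. The location `audit` is a second sink.

```
Test_1:  (l,h) := (p_0,p_1);  first := true
         repeat
             carry := true
             for α = 0 to 2^n − 1
                 System picks a bit β, which must be 0 if first holds
                 β⁺ := β xor carry;  carry := carry and β
  cell:          Environment may jump to audit
  tick:      first := false
             Halve
         until carry
         Finish
```

For $\kappa=2$ we always conjoin (1) with the formula
$$G\Big(\big(\mathit{at}_{\rm cell}\wedge\mathit{prev}\wedge\bigwedge_{j=1}^n(\alpha_j\leftrightarrow F(\mathit{at}_{\rm audit}\wedge\alpha_j))\big)\to\big(\beta^+\leftrightarrow F(\mathit{at}_{\rm audit}\wedge\beta)\big)\Big),\tag{2}$$
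where
$$\mathit{prev}=(\neg\mathit{at}_{\rm tick})\,U\,\big(\mathit{at}_{\rm tick}\wedge X((\neg\mathit{at}_{\rm tick})\,U\,\mathit{at}_{\rm audit})\big).$$
If there is no audit, or the audit occurs in the first block, the premise of (2) never holds. Otherwise it holds at exactly one position: the cell of the preceding block that has the audited address. So (2) says that the audited bit is the one obtained by incrementing the preceding block. A System who counts correctly survives every audit and reaches `Finish` after $t_0$ halvings. If she counts incorrectly, Environment wins by auditing the first wrong bit.

For $i\ge2$, the number of halvings is the number of steps in which System crosses the previous pool.

```
Test_i:  (l,h) := (p_{i−1},p_i);  z := p_{i−2}
         repeat
             System picks m with z < m ≤ p_{i−1}
             Environment may object:  (a,b) := (z,m);  goto Test_{i−1}
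             z := m
             Halve
         until z = p_{i−1}
         Finish
```

An objection abandons the current routine for good, which is why six integer registers suffice. Each halving decreases $h-l$ and each objection decreases $i$, so every infinite run ends in a sink.

Given a gap vector $g$, define $s_0=t_0$ and, for $i\in[1,d]$,
$$w_i=g_i-2^{s_{i-1}}+1,\qquad s_i=\begin{cases}\lceil g_i/w_i\rceil&\text{if }w_i\ge1,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$
We read $2^\infty$ as $\infty$, so $s_{i-1}=\infty$ implies $s_i=\infty$.

**Lemma 4 (Outcome of a test).** *System wins from the entry of $\mathrm{Test}_i$ iff $|S|\ge2^{s_{i-1}}$.*

*Proof idea.* The longest step that System can afford in pool $i-1$ has length $w_{i-1}$. She therefore needs $s_{i-1}$ steps to cross that pool, and each step costs her half of $S$.

*Proof.* We use induction on $i$. The case $i=1$ follows from Proposition 3 and the description of $\mathrm{Test}_1$.

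Let $i\ge2$. An objection to a step from $z$ to $m$ starts $\mathrm{Test}_{i-1}$ on a set of size $g_{i-1}-(m-z-1)$. By the induction hypothesis, System wins that test iff $m-z\le w_{i-1}$. Call such a step *safe*. If $s_{i-1}=\infty$, no step is safe, and Environment wins by objecting to the first one.

Otherwise $s_{i-1}$ is the least number of safe steps leading from $p_{i-2}$ to $p_{i-1}$. Suppose $|S|\ge2^{s_{i-1}}$. System makes that many safe steps and halves as in Proposition 3(1). She wins after any objection, and if there is none she completes `Finish`.

Suppose $|S|<2^{s_{i-1}}$. Environment objects to the first unsafe step, if there is one, and halves as in Proposition 3(2). If the run reaches `Finish` without an objection, at least $s_{i-1}$ halvings have taken place. Then $\mu=0$, and System loses. ∎

If $s_{j-1}=t_{j-1}$ and $g_j=t_j$, then $w_j=1$ and $s_j=t_j$. By induction,
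$$g_j=t_j\text{ for all }j<i\quad\Longrightarrow\quad 2^{s_{i-1}}=t_i.\tag{4}$$

Let `Main` be the program that sets $(a,b):=(p_d,p_d)$ and enters $\mathrm{Test}_d$. Let $\phi_{\kappa,n,d}$ be its formula.

**Theorem 5.** *The single-sided formula $\phi_{\kappa,n,d}$ can be constructed in time polynomial in $n+d$. It has $X$-length one and six look-ahead variables besides the parameters, and Environment owns a single Boolean variable. It is an invariant formula if $\kappa=1$. The lexicographically least element of its winning region is*
$$t=\big(\exp_{1+\kappa}(n),\ \exp_{2+\kappa}(n),\ \dots,\ \exp_{d+\kappa}(n)\big).$$
*For $\kappa=1$ and $n=0$ this is $(2,4,16,\dots,\mathrm{tower}(d))$, and the region also contains $(6,\dots,6)$.*

*Proof.* The syntactic claims hold by construction. By Lemma 4, $g$ is winning iff $g_d\ge2^{s_{d-1}}$, that is, iff $s_d<\infty$. By (3), this holds iff $g_i\ge2^{s_{i-1}}$ for all $i$.

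By (4), the vector $t$ satisfies these inequalities. If $g\ne t$ satisfies them and $i$ is the first index at which $g$ and $t$ differ, then (4) gives $g_i>t_i$. So $t$ is lexicographically least.

For $\kappa=1$, $n=0$ and $g=(6,\dots,6)$, we get $s_0=1$, $w_1=5$ and $s_1=2$. For $i\ge2$ we then get $w_i=3$ and $s_i=2$. ∎

For example, the minimal elements of $W(\phi_{1,0,3})$ are $(2,4,16)$, $(2,5,8)$ and $(2,6,4)$.

**Corollary 6.**

1. *There are realizable single-sided formulas without parameters, of size polynomial in $n$, for which every winning strategy opens with two integers at distance at least $2^{2^{2^n}}$.*
2. *Every Presburger formula defining $W(\phi_{1,0,d})$ has length at least $\mathrm{tower}(d-O(1))$.*

*Proof.* For (1), take $\phi_{2,n,1}^\circ$.

For (2), suppose that the region has a definition of length $s$. Then the last entry of its lexicographically least element has a definition of length polynomial in $s+d$. Quantifiers can be eliminated from Presburger formulas in elementary time, at the cost of introducing congruences [9]. We obtain a quantifier-free formula in one variable that defines $\{\mathrm{tower}(d)\}$ and whose constants are at most $\exp_{O(1)}(s+d)$ in absolute value. Above this bound the defined set is periodic. Since the set is finite, $\mathrm{tower}(d)\le\exp_{O(1)}(s+d)$. ∎

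## 4 Hardness of Comparing Winning Regions

At the gap vector $t$, objections force steps of length one in the last pool. We use this to simulate $t_d$ steps of a Turing machine. At other vectors the simulation may be unfaithful, so we give System a different way to win there.

Consider a deterministic machine started on a blank one-way infinite tape. Its computation is a table $C(\tau,j)$ over a finite alphabet $\Gamma$, where $\tau\ge0$ is the time and $j\ge0$ is the cell. The table is determined by a function $\delta\colon\Gamma^3\to\Gamma$ through
$$C(0,0)=\mathsf{start},\qquad C(0,j)=\mathsf{blank}\ \ (j>0),\qquad C(\tau,-1)=\#,$$
$$C(\tau+1,j)=\delta\big(C(\tau,j-1),C(\tau,j),C(\tau,j+1)\big).$$
We assume that the machine accepts by producing a symbol $\mathsf{acc}$ in cell $0$ and keeping it there. Any machine with a given input can be brought into this form with polynomial overhead.

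**Lemma 7 (Removing one vector).** *From $\delta$, $\kappa$, and $n,d$ in unary, one can construct in polynomial time a formula $\psi$ with the syntactic restrictions of Theorem 5 such that*
$$W(\psi)=\begin{cases}W(\phi_{\kappa,n,d})&\text{if }C(t_d,0)=\mathsf{acc},\\ W(\phi_{\kappa,n,d})\setminus\{t\}&\text{otherwise.}\end{cases}$$

*Proof.* For $x\in\{l,h\}$ we use two more macros.

```
Move(x,+1):  System picks m with x < m ≤ p_d
             Environment may object:  (a,b) := (x,m);  goto Test_d
             x := m

Move(x,−1):  System picks m with p_{d−1} ≤ m < x
             Environment may object:  (a,b) := (m,x);  goto Test_d
             x := m
```

In the routine `Sim` below, the symbols $\xi,\xi_{-1},\xi_0,\xi_1\in\Gamma$ are stored in the location. There is also a routine $\mathrm{Spare}_i$ for each $i\in[1,d]$.

```
Sim:      (l,h) := (p_d,p_{d−1});  ξ := acc
          while l > p_{d−1}
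              System picks ξ_{−1}, ξ_0, ξ_1 with δ(ξ_{−1},ξ_0,ξ_1) = ξ,
                  where ξ_{−1} = # if h = p_{d−1}
              Environment picks ε in {−1,0,1}, where ε ≠ −1 if h = p_{d−1}
              ξ := ξ_ε;  Move(l,−1);  if ε ≠ 0 then Move(h,ε)
          if (h = p_{d−1} and ξ = start) or (h > p_{d−1} and ξ = blank)
              then goto win, else System loses

Spare_i:  System picks a, m, b with p_{i−1} ≤ a < m < b ≤ p_i
          goto Test_i
```

In the program for $\psi$, Environment either starts `Main`, or lets System choose one of `Sim`, $\mathrm{Spare}_1,\dots,\mathrm{Spare}_d$. Hence $g\in W(\psi)$ iff $g\in W(\phi_{\kappa,n,d})$ and System wins one of these $d+1$ routines.

Let $g\in W(\phi_{\kappa,n,d})\setminus\{t\}$, and let $i$ be the first index with $g_i\ne t_i$. Then $g_i\ge t_i+1$. System plays $\mathrm{Spare}_i$ with three consecutive integers, so that $|S|=g_i-1\ge t_i$. She wins by Lemma 4 and (4).

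Now let $g=t$. Every choice in $\mathrm{Spare}_i$ gives $|S|<t_i$, so System loses these routines. In `Sim`, Lemma 4 and (4) show that she wins after an objection iff $|m-x|=1$. We may therefore assume that all moves have length one and that Environment never objects. Put $\tau=l-p_{d-1}$ and $j=h-p_{d-1}$. At the start of each iteration we have $\tau+j\le t_d$ and $\tau\ge1$, so the required moves are available.

Regard $\xi$ as the claim $C(\tau,j)=\xi$. If the claim is true, System keeps it true by naming the actual entries of the previous row. If it is false, one of her three symbols is wrong. For $j=0$ the wrong symbol is not $\xi_{-1}$. So Environment can select a wrong symbol and keep the claim false. The final line checks the claim at $\tau=0$. Thus System wins `Sim` iff $C(t_d,0)=\mathsf{acc}$. ∎

## 5 Register Games

For the upper bounds we need a class of games that is closed under fixing the value of a gap.

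**Definition 8 (Register games).** A *register game* $H$ with $d\ge0$ gaps consists of a finite set $Q$ of states with priorities, an initial state, a finite set $R$ of registers, a nonempty finite set $E$ of inputs, and a transition relation $\Delta$. Let $V=R\cup\{p_0,\dots,p_d\}$, and let $V'$ be a primed copy of $V$. A *frame* is a total pre-order on $V\cup V'$ in which every $p_i$ is equivalent to $p_i'$. Transitions have the form $(q,e,f,q')$, where $e\in E$ and $f$ is a frame.

Given a gap vector, a configuration is a pair $(q,v)$, where $v\colon V\to\mathbb Z$ gives the parameters their values. Initially all registers hold $0$. In each step Environment picks $e\in E$. System then picks a configuration $(q',v')$ such that $(q,e,f,q')\in\Delta$, where $f$ is the frame induced by $v$ on $V$ and $v'$ on $V'$. System wins the infinite plays that satisfy the parity condition. We write $W(H)$ for the set of gap vectors for which she has a winning strategy.

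We call $H$ an *$(N,r,c)$-game* if $|Q|,|E|\le N$, $|V|\le r$ and there are at most $c$ priorities.

Frames are the usual abstraction of [4]. Proposition 2 holds for register games with the same proof.

**Lemma 9 (Formula to game).** *For a single-sided formula $\phi$ of size $n$, one can compute in time $\exp_\kappa(\mathrm{poly}(n))$ an $(N,r,c)$-game $H$ with $W(H)=W(\phi)$, where*
$$N\le\exp_\kappa(\mathrm{poly}(n)),\qquad r\le\mathrm{poly}(n),\qquad c\le\exp_{\kappa-1}(\mathrm{poly}(n)).$$

*Proof.* In each round, only the pre-order of the future-blind variables matters. Take a move of Environment, translate its least value to $0$, and reduce to $n$ every larger distance between consecutive values. System has fewer than $n$ future-blind variables, so this does not change the set of pre-orders that she can produce in reply. We may thus let $E$ be the set of valuations of Environment's variables in $[0,n^2]$, and let System choose an available pre-order directly.

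Let $k$ be the $X$-length of $\phi$. The registers hold the values of the look-ahead variables in the last $k+1$ rounds, and $\Delta$ makes them shift in each step. The state holds the last $k+1$ pre-orders and counts the first $k$ rounds. In round $i+k$, the frame and the new state determine the truth values of all constraints at position $i$.

These truth values are fed to a deterministic parity automaton for $\phi$, viewed as an LTL formula over its constraints. The state of this automaton is also stored, and it supplies the priority. For $\kappa=2$, the bounds follow from (F1) and (F2). For $\kappa=1$, an automaton that stores the last $n$ letters and has a rejecting sink suffices. It has $2^{O(n^2)}$ states and two priorities. ∎

The next lemma is a quantitative form of the decidability arguments in [2, 6]. We prove it in full because we need its precise dependence on $N$.

**Lemma 10 (Large gaps).** *There is a polynomial $\rho$ with the following property. Let $H$ be an $(N,r,c)$-game, and put $Z=N\cdot2^{\rho(r+c)}$.*

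1. *If $W(H)\ne\emptyset$, then $(2^Z,\dots,2^Z)\in W(H)$.*
2. *Nonemptiness of $W(H)$ can be decided in time $Z^{\rho(r+c)}$.*

*Proof idea.* An interval of integers cannot shrink infinitely often. Under a finite-memory strategy that respects this condition, no interval shrinks more than a bounded number of times. As in [6], System can then place her new values evenly between the old ones.

*Proof.* We define a symbolic game. Its positions are pairs $(q,o)$, where $o$ is a total pre-order on $V$. It starts with the initial state and the pre-order of the initial valuation, which does not depend on the gaps. Environment picks $e$, and System picks a transition $(q,e,f,q')$ such that $f$ agrees with $o$ on $V$. The next pre-order is the one that $f$ induces on $V'$.

Consider a play with frames $f_1f_2\cdots$, where $f_j$ relates times $j-1$ and $j$. A *nest* is a finite or infinite sequence of pairs $(x_j,y_j)\in V^2$, indexed by consecutive times, such that for each of its steps the frame $f_j$ asserts
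$$x_{j-1}\le x_j'<y_j'\le y_{j-1}.$$
The step is *strict* if one of the two outer inequalities is strict in $f_j$. System wins a symbolic play if it is infinite, satisfies the parity condition, and contains no nest with infinitely many strict steps.

If $W(H)\ne\emptyset$, System wins the symbolic game by announcing the frames of a concrete winning strategy. Indeed, a nest then describes a decreasing sequence of finite intervals.

A Büchi automaton with $O(c+r^2)$ states recognizes the infinite plays that System loses. It reads priorities and frames, and guesses either a violation of the parity condition or a nest. By (F2), the symbolic game reduces to a parity game of size polynomial in $N\cdot2^{\mathrm{poly}(r+c)}$ with $O(c+r^2)$ priorities. By (F3), it can be solved within the time claimed in item 2. Both items will follow once we turn a symbolic win into a concrete win with gaps at most $2^Z$.

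So suppose that System wins the symbolic game, and fix a positional winning strategy in the parity game. The plays that follow it are the paths from an initial vertex in a graph with $Y\le N\cdot2^{\mathrm{poly}(r+c)}$ vertices. A vertex consists of a state, a pre-order and a state of the deterministic automaton. Edges carry inputs and frames.

Put $B=Yr^2$. No nest in such a play has more than $B$ strict steps. Otherwise two strict steps would end in the same vertex with the same pair $(x,y)$. Repeating the segment between them forever would give a play that follows the strategy and has a nest with infinitely many strict steps.

Put $\lambda=2(r+1)$ and $L=\lambda^{B+1}$, and let all gaps equal $L$. System follows the symbolic strategy and chooses valuations $v_j$ that induce its frames. Whenever $v_j(x)<v_j(y)$, let $D_j(x,y)\le B$ be the largest number of strict steps in a nest that ends with $(x,y)$ at time $j$. System maintains the invariant
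$$v_j(y)-v_j(x)\ \ge\ \lambda^{B+1-D_j(x,y)}.\tag{5}$$
It holds at time $0$. It also implies that distinct values are at least $\lambda$ apart.

Given the next frame, she chooses $v_{j+1}$ as follows. Call the values of $v_j$ *old*.

- A value that the frame equates with an old value is copied.
- Suppose that the frame puts $k\le r$ distinct values strictly between consecutive old values $u<u'$. She places them at $u+i\lfloor(u'-u)/(r+1)\rfloor$ for $i\in[1,k]$. This cuts $[u,u']$ into *pieces*, each of length at least $\lfloor(u'-u)/(r+1)\rfloor\ge(u'-u)/\lambda$.
- Values below the least old value, or above the greatest, are placed outwards from it at successive distances $L$.

This valuation induces the frame. To check (5), let $v_{j+1}(x)<v_{j+1}(y)$. If the first value is below all old values or the second is above them, their distance is at least $L$.

Otherwise let $\bar x$ hold the greatest old value that is at most $v_{j+1}(x)$. Let $\bar y$ hold the least old value that is at least $v_{j+1}(y)$. Passing from $(\bar x,\bar y)$ to $(x,y)$ is a step of a nest. If this step is not strict, the distance is unchanged and $D_{j+1}(x,y)\ge D_j(\bar x,\bar y)$, so (5) persists.

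If the step is strict, then $D_{j+1}(x,y)\ge D_j(\bar x,\bar y)+1$. Take any consecutive old values $u<u'$ in $[v_j(\bar x),v_j(\bar y)]$. By the choice of $\bar x$ and $\bar y$, we have $v_{j+1}(x)<u'$ and $u<v_{j+1}(y)$. So $[v_{j+1}(x),v_{j+1}(y)]$ contains a whole piece of $[u,u']$. Summing over all such $u,u'$ gives
$$v_{j+1}(y)-v_{j+1}(x)\ge\big(v_j(\bar y)-v_j(\bar x)\big)/\lambda,$$
and (5) persists again.

Thus System can always move, and the parity condition holds. Hence $(L,\dots,L)\in W(H)$. For a suitable $\rho$ we have $L\le2^Z$, and monotonicity completes the proof. ∎

A gap of known size can be moved into the finite state. This is the way values between constants are treated in [5].

**Lemma 11 (Fixing a gap).** *Let $H$ be an $(N,r,c)$-game with $d\ge1$ gaps, and let $i\in[1,d]$ and $m\ge1$. There is an $(N(m+1)^r,r,c)$-game with $d-1$ gaps whose region consists of the vectors $g\in W(H)$ with $g_i=m$, with their $i$th entry deleted. It can be computed in time polynomial in $N(m+1)^r2^{r^2}$.*

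*Proof.* Suppose $g_i=m$. For an integer $x$ put
$$o(x)=\min(m,\max(0,x-p_{i-1})),\qquad \hat x=x-o(x).$$
Call a pair $(u,o)\in\mathbb Z\times[0,m]$ *legal* if $u<p_{i-1}$ implies $o=0$, and $u>p_{i-1}$ implies $o=m$. The map $x\mapsto(\hat x,o(x))$ is an order isomorphism from $\mathbb Z$ onto the legal pairs, ordered lexicographically. It sends $p_j$ to $(p_j,0)$ for $j<i$, and to $(p_j-m,m)$ for $j\ge i$. These first components are the parameter values for $g$ without its $i$th entry.

The new game keeps the first components in its registers and the second components in its state. Its frame and its two states determine whether the new pairs are legal. They also determine the frame of $H$ that the pairs represent. Neither computation depends on the remaining gaps. We allow a transition iff the pairs are legal and the represented transition belongs to $\Delta$. The two games then have isomorphic arenas, with the same priorities. ∎

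## 6 Complexity of Winning Regions over $(\mathbb Z,<,=)$

We now show that Theorem 5 has the right number of exponentials in every coordinate.

**Theorem 12.** *There is a polynomial $\pi$, independent of $d$, with the following property. Let $\phi$ be a single-sided formula with $d\ge1$ gaps. Take $\kappa=2$, or $\kappa=1$ if $\phi$ is an invariant formula. In every minimal element of $W(\phi)$, the $j$th smallest entry is at most $\exp_{j+\kappa}(\pi(|\phi|))$. All minimal elements can be computed in time $\exp_{d+\kappa}(\pi(|\phi|))$.*

*Proof idea.* Following [13], we fix the smallest entries. Lemma 10 then bounds the smallest of the remaining entries, at the cost of one exponential.

*Proof.* Take the $(N,r,c)$-game of Lemma 9, and note that $d\le r$. Put $A=N\cdot2^{\rho(r+c)}$ and $k=r^2$. Let $g$ be a minimal element with entries $m_1\le\dots\le m_d$, and put $m_0=1$.

Fix the gaps corresponding to $m_1,\dots,m_{j-1}$ using Lemma 11. This gives an $(N(m_{j-1}+1)^k,r,c)$-game with a nonempty region. Let $Z_j=A(m_{j-1}+1)^k$. By Lemma 10, replacing all the other entries of $g$ by $2^{Z_j}$ gives a winning vector. If $m_j>2^{Z_j}$, this vector would be strictly below $g$. Hence $m_j\le2^{Z_j}$.

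Since $A\le Z_j$, it follows that
$$Z_{j+1}\le A\cdot2^{k(Z_j+1)}\le2^{3kZ_j}.$$
Put $u_j=6kZ_j$. From $6k\le2^{3k}$ we get $u_{j+1}\le2^{u_j}$. Therefore $m_j\le2^{u_j}\le\exp_j(u_1)$. By Lemma 9,
$$u_1=6kA2^k\le\exp_\kappa(\mathrm{poly}(|\phi|)),$$
which proves the first claim.

For the second claim, put $K=\exp_d(u_1)$. For every $g\in[1,K]^d$, fix all $d$ gaps and decide the winner by Lemma 10(2). Then keep the minimal winning vectors. The total time is $K^{\mathrm{poly}(r+c)}$. Since $d\ge1$ and $c\le\exp_{\kappa-1}(\mathrm{poly}(|\phi|))$, this is at most $\exp_{d+\kappa}(\mathrm{poly}(|\phi|))$. ∎

**Theorem 13.** *Consider single-sided formulas over $(\mathbb Z,<,=)$ with $d$ gaps.*

1. *For each fixed $d\ge1$, the problems $W(\phi)\subseteq W(\psi)$ and $W(\phi)=W(\psi)$ are $(d+2)$-EXPTIME-complete. For invariant formulas they are $(d+1)$-EXPTIME-complete.*
2. *If $d$ is part of the input, both problems are TOWER-complete. So are the questions whether membership in $W(\phi)$ is independent of the last gap, and whether the lexicographically least element of a nonempty $W(\phi)$ has last entry $1$. Hardness holds for invariant formulas.*

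*All lower bounds hold with $X$-length one, six look-ahead variables besides the parameters, and a single Boolean variable for Environment.*

*Proof.* Each question can be answered from the minimal elements. Inclusion holds iff every minimal element of $W(\phi)$ is at least some minimal element of $W(\psi)$. The last gap is irrelevant iff all minimal elements end in $1$. The lexicographically least element is minimal. So Theorem 12 gives the upper bounds.

For hardness in item 1, take a machine that runs in time $\exp_{d+\kappa}(\mathrm{poly})$, together with an input. Choose a polynomially large $n$ such that $t_d$ bounds its running time, and apply Lemma 7. The machine accepts iff $W(\phi_{\kappa,n,d})\subseteq W(\psi)$, and this holds iff the two regions are equal.

For item 2, take $\kappa=1$ and $n=0$. For a problem in TOWER, some elementarily large $d$ makes $t_d=\mathrm{tower}(d)$ exceed the running time. The same reduction then applies.

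For the last two questions, add a parameter $p_{d+1}$ to the program of Lemma 7. Besides `Sim` and the routines $\mathrm{Spare}_i$, offer System one more option, which she wins by picking $m$ with $p_d<m<p_{d+1}$. The resulting region is
$$\big(W(\psi)\times\{1\}\big)\ \cup\ \big(W(\phi_{1,0,d})\times\{2,3,\dots\}\big).$$
It is independent of the last gap iff the machine accepts. Its lexicographically least element is $(t,1)$ if the machine accepts, and $(t,2)$ otherwise. ∎

Finally we return to realizability. Suppose that the first round decides which player will use look-ahead variables afterwards. More precisely, let $\phi$ and $\psi$ be single-sided formulas with the same parameters and disjoint sets of variables, whose future-blind variables occur only as Boolean variables. Obtain $\tilde\phi$ from $\phi$ by exchanging the owners of all variables, and putting an extra $X$ before every occurrence of a variable that Environment now owns. Make $p_0,\dots,p_d$ look-ahead variables of Environment, and give System a new Boolean variable $\mathit{role}$. A *role-choice game* is a CLTL game with winning condition
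$$\Big(p_0<\dots<p_d\wedge G\bigwedge_i(p_i=Xp_i)\Big)\ \to\ \big((\mathit{role}\wedge X\psi)\vee(\neg\mathit{role}\wedge X\neg\tilde\phi)\big).$$

**Corollary 14.** *Realizability for role-choice games over $(\mathbb Z,<,=)$ is TOWER-complete. For fixed $d\ge1$ it is $(d+2)$-EXPTIME-complete.*

*Proof.* Environment loses unless he fixes a gap vector $g$ in the first round and keeps the parameters constant. If System sets $\mathit{role}$, the rest of the game is that of $\psi$. Otherwise it is that of $\phi$ with the players exchanged, since the extra $X$ restores the order of their moves. The game of $\phi$ is determined, by the construction of Lemma 9 and (F3). So System wins the second branch iff $g\notin W(\phi)$. Hence she wins the role-choice game iff $W(\phi)\subseteq W(\psi)$. The formulas of Sections 3 and 4 use future-blind variables only as Boolean variables, so Theorem 13 applies. ∎

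## 7 Discussion and Future Work

In single-sided games over the integers, finding some winning strategy is much easier than describing the winning openings. By Lemmas 9 and 10, triply exponential gaps suffice whenever any gaps do, and a finite automaton together with even spacing then plays a winning strategy. By Lemma 11, a given gap vector written in binary can also be tested in 2EXPTIME. In contrast, each additional gap can add an exponential to the boundary of the region. Two short formulas can have regions that differ in a single vector of non-elementary size.

This limits both directions suggested in [2]. An exact representation of all winning strategies cannot have elementary size if the lexicographically least winning opening can be extracted from it in elementary time. Passing to a GR(1)-like fragment does not avoid this, since one-step invariants already suffice for the lower bound.

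Our construction deletes an interval from a pool and measures what remains. It would be useful to find a syntactic restriction that rules this out and gives regions of elementary size for an unbounded number of gaps. We also do not know the least number of look-ahead variables for which TOWER-hardness holds at $X$-length one.
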